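# A Short Proof of the Nonnegative Restricted Property for Sparse Nonnegative Recovery

Claude

*Autonomous unpublished manuscript*

Sparse nonnegative recovery asks for the sparsest nonnegative solution of an underdetermined linear system. Qin, Xiu, Kong, and Li proved that a nonnegative solution with $k$ nonzero entries is the unique minimizer of both this problem and its $l_1$ relaxation, provided that the nonnegative restricted isometry and orthogonality constants satisfy $\delta_{2k}^+ +(\sqrt2+1)\theta_{k,2k}^+<1$. We give a self-contained proof that consists of two chains of inequalities and treats both problems together. It needs only the strictly weaker condition $\delta_k^+ +2\theta_{k,k}^+<1$.

## 1. Introduction

A compressive sensing microarray estimates the concentrations of $n$ targets from readings at $m<n$ spots [1]. Concentrations cannot be negative, and a typical sample contains few of the targets. With a measurement matrix $A\in\mathbb R^{m\times n}$ and readings $b\in\mathbb R^m$, this gives the *sparse nonnegative recovery* problem

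$$\min\ \|x\|_0\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{$P_0$}$$

where $\|x\|_0$ counts the nonzero entries of $x$. In practice one solves the linear program

$$\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{$P_1$}$$

and so one wants conditions under which the two problems have a single, common minimizer.

Donoho and Tanner [2] gave such a condition in terms of neighborly polytopes. Zhang [3] and Khajehnejad et al. [4] used the null space of $A$, and Zhao [5] used the range of $A^T$. For vectors of arbitrary sign, Candès and Tao [6] introduced the restricted isometry constants $\delta_k$ and the restricted orthogonality constants $\theta_{k,k'}$. Candès [7] showed that $l_1$ minimization recovers every vector with at most $k$ nonzero entries if $\delta_{2k}<\sqrt2-1$. Foucart and Rauhut [8, Theorem 6.9] presented a brief argument under $\delta_{2k}<1/3$. Cai and Zhang [9] obtained the condition $\delta_k+\theta_{k,k}<1$, which Xu and Xu [10] rederived from a convex decomposition theorem.

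Qin et al. [11] defined constants $\delta_k^+$ and $\theta_{k,k'}^+$ that test $A$ on nonnegative vectors only. Their main result [11, Theorem 11], the *nonnegative restricted property*, states that if

$$\delta_{2k}^+ +(\sqrt2+1)\,\theta_{k,2k}^+<1, \tag{1}$$

then a feasible point with $k$ nonzero entries is the unique minimizer of both $(P_0)$ and $(P_1)$. Theirs is the only proof of this theorem that we know. It settles $(P_0)$ through three preliminary results and then adapts [7] to $(P_1)$. The leading block of the error vector has mixed signs there, so it has to be split again in both of the main estimates.

We instead cut the error vector by sign at the outset and test it against its longest block. Section 2 constructs the blocks. Section 3 deduces the theorem, with (1) relaxed to $\delta_k^+ +2\theta_{k,k}^+<1$.

The ingredients have earlier sources. The estimate for sorted blocks is that of Candès, Romberg, and Tao [12]. The observations on the signs and the sum of the error entries underlie the null space criteria in [3, 4]. The closest argument is that of [8, Theorem 6.9], which also tests a null vector against a single block, although its blocks have mixed signs. Choosing the largest term is the classical way to prove that a strictly diagonally dominant matrix is nonsingular [13]. Our contribution is to combine these ideas so that no block has mixed signs.

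We write $\mathcal S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ for the feasible set and $I(x)$ for the support of $x$. The letter $k$ always denotes a positive integer. A vector $x$ is *$k$-sparse* if $\|x\|_0\le k$, and *one-signed* if $x\ge0$ or $x\le0$.

## 2. Solution Property

The following lemma applies to any point that does at least as well as a sparse point $x^*$ in either problem. It does not involve $A$.

**Lemma 1.** *Let $x,x^*\ge0$ with $\|x^*\|_0\le k$, and suppose that $\|x\|_0\le k$ or $\|x\|_1\le\|x^*\|_1$. Then $x-x^*=h^{(0)}+\dots+h^{(r)}$ for some $r\ge1$, where the blocks $h^{(j)}$ are one-signed, $k$-sparse, and disjointly supported, and $\sum_{j=2}^r\|h^{(j)}\|_2\le\|h^{(0)}\|_2$.*

*Proof.* Put $h=x-x^*$. Let $h^{(0)}$ keep the negative entries of $h$. These lie in $I(x^*)$ because $x\ge0$, so $h^{(0)}$ is $k$-sparse. Let $h^{(1)}$ keep the $k$ largest positive entries of $h$, let $h^{(2)}$ keep the next $k$, and continue until none remain. The last block may have fewer than $k$ entries, and $h^{(1)}=0$ if $h\le0$.

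If $\|x\|_0\le k$, then $h\le x$ has at most $k$ positive entries. Hence $r=1$ and the sum to be bounded is empty.

If $\|x\|_1\le\|x^*\|_1$, then the entries of $h$ add up to $\|x\|_1-\|x^*\|_1\le0$, which means that $\sum_{j=1}^r\|h^{(j)}\|_1\le\|h^{(0)}\|_1$. For $j\ge2$, no entry of $h^{(j)}$ exceeds the mean $\|h^{(j-1)}\|_1/k$ of the preceding block. Therefore

$$\sum_{j=2}^r\|h^{(j)}\|_2\ \le\ \sum_{j=2}^r\frac{\|h^{(j-1)}\|_1}{\sqrt k}\ \le\ \frac{\|h^{(0)}\|_1}{\sqrt k}\ \le\ \|h^{(0)}\|_2, \tag{2}$$

where the last step is the Cauchy–Schwarz inequality. $\square$

## 3. Nonnegative Restricted Property

We first recall the constants from [11, Definition 8].

**Definition 2.** The constant $\delta_k^+$ is the least number such that

$$(1-\delta_k^+)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta_k^+)\|x\|_2^2 \tag{3}$$

for all $k$-sparse $x\ge0$. For $k+k'\le n$, the constant $\theta_{k,k'}^+$ is the least number such that

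$$|\langle Ax,Ay\rangle|\le\theta_{k,k'}^+\|x\|_2\|y\|_2 \tag{4}$$

for all $k$-sparse $x\ge0$ and $k'$-sparse $y\ge0$ with disjoint supports.

Replacing a vector by its negative changes neither (3) nor (4). Both therefore hold for one-signed vectors, and in particular for the blocks of Lemma 1.

**Theorem 3.** *Suppose that $2k\le n$ and*

$$\delta_k^+ +2\theta_{k,k}^+<1. \tag{5}$$

*If $x^*\in\mathcal S$ and $\|x^*\|_0\le k$, then $x^*$ is the unique minimizer of both $(P_0)$ and $(P_1)$.*

*Proof.* Let $x\in\mathcal S$ satisfy $\|x\|_0\le\|x^*\|_0$ or $\|x\|_1\le\|x^*\|_1$. We must show that $x=x^*$.

Decompose $x-x^*$ by Lemma 1, and let $h^{(i)}$ be a block of largest norm $M=\|h^{(i)}\|_2$. The norms of all the blocks add up to at most $2\|h^{(0)}\|_2+\|h^{(1)}\|_2\le3M$, so those with $j\ne i$ add up to at most $2M$. Since $\sum_jAh^{(j)}=Ax-Ax^*=0$, inequalities (3) and (4) give

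$$(1-\delta_k^+)M^2\ \le\ \|Ah^{(i)}\|_2^2\ =\ -\sum_{j\ne i}\langle Ah^{(i)},Ah^{(j)}\rangle\ \le\ 2\theta_{k,k}^+M^2. \tag{6}$$

By (5), $M=0$. Hence $x=x^*$. $\square$

The theorem of Qin et al. follows at once. Its hypothesis presupposes $3k\le n$, so that $\theta_{k,2k}^+$ is defined.

**Corollary 4** ([11, Theorem 11]). *If (1) holds and $x^*\in\mathcal S$ has $\|x^*\|_0=k$, then $x^*$ is the unique minimizer of both $(P_0)$ and $(P_1)$.*

*Proof.* Every $k$-sparse vector is $2k$-sparse, so $\delta_k^+\le\delta_{2k}^+$ and $0\le\theta_{k,k}^+\le\theta_{k,2k}^+$. As $2<\sqrt2+1$, condition (1) implies (5). $\square$

We close the section with two examples, neither of which is needed for the proof. The first shows that (5) is strictly weaker than (1).

*Example 5.* Let $m=3k$ and $n=m+1$. Take as columns of $A$ the unit vertices of a regular simplex centered at the origin, so that distinct columns have inner product $-1/m$. For $x,y\ge0$ with disjoint supports,

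$$\|Ax\|_2^2=\|x\|_2^2-\frac{\|x\|_1^2-\|x\|_2^2}{m},\qquad \langle Ax,Ay\rangle=-\frac{\|x\|_1\|y\|_1}{m}. \tag{7}$$

Thus $\delta_k^+=(k-1)/m$ and $\theta_{k,k'}^+=\sqrt{kk'}/m$. Condition (5) holds, since its left side is $1-1/(3k)$. Condition (1) fails, since $(\sqrt2+1)\theta_{k,2k}^+=(2+\sqrt2)/3>1$.

The second example shows that the arguments of [9, 10] cannot simply be repeated with the nonnegative constants: the condition $\delta_k^+ +\theta_{k,k}^+<1$ does not guarantee uniqueness in $(P_1)$.

*Example 6.* Let $k=4$, $n=13$, and

$$f=(-1,-1,-1,-1,2,1,\dots,1)^T,\qquad D=\operatorname{diag}(10,10,10,10,10,40,\dots,40). \tag{8}$$

Since $f^TD^{-1}f=1$, the matrix $D-ff^T$ is positive semidefinite of rank $12$, with null vector $h=10D^{-1}f=(-1,-1,-1,-1,2,\frac14,\dots,\frac14)^T$. Choose $A\in\mathbb R^{12\times13}$ with $40A^TA=D-ff^T$. Put $x^*=(1,1,1,1,0,\dots,0)^T$ and $b=Ax^*$. Then $x^*+h$ is a second feasible point with the same $l_1$ norm as $x^*$.

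Now let $x\ge0$ be $4$-sparse. We have $|f^Tx|\le\sum_{i\in J}|f_i|x_i$ for some $J\subset I(x)$ on which $f$ has constant sign. Every such $J$ satisfies

$$\sum_{i\in J}\frac{f_i^2}{D_{ii}-11/2}\le\frac89+\frac2{23}<1. \tag{9}$$

The Cauchy–Schwarz inequality then gives $(f^Tx)^2\le x^TDx-\frac{11}2\|x\|_2^2$. Together with $\|Ax\|_2\le\|x\|_2$, this yields $40(1-\delta_4^+)\ge11/2$. For disjointly supported $4$-sparse $x$ and $y$, we have $40|\langle Ax,Ay\rangle|=|f^Tx|\,|f^Ty|\le2\sqrt7\,\|x\|_2\|y\|_2$. Since $2\sqrt7<11/2$, it follows that $\delta_4^+ +\theta_{4,4}^+<1$.

## 4. Conclusion

The nonnegative restricted property follows from the two estimates (2) and (6). They take the place of Lemma 2, Theorems 9 and 10, and displays (32)–(49) of [11]. The argument uses no null space characterization, convex decomposition theorem, or existence theorem for minimizers. It also lowers the sparsity order in the hypothesis from $2k$ to $k$, and the coefficient from $\sqrt2+1$ to $2$. Example 6 shows that this coefficient cannot in general be lowered to $1$. We have not determined its best value.
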